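\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{On the admissible splittings in bilateral preconditioning for an L2-type all-at-once system: sharp orders of condition numbers and GMRES iteration counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bilateral preconditioner for the L2-type all-at-once system of time-space fractional Bloch-Torrey equations places the square root of a $\tau$-matrix on one side of the coefficient matrix and the remaining factor on the other. In this paper, we ask which powers $\theta\in[0,1]$ can replace the square root. The choice $\theta=0$ is single-sided preconditioning. We consider a constant diffusion coefficient, uniform grids with $N$ cells per direction on a cube, any time order $\alpha\in(0,1)$ and any space order $\beta\in(1,2)$. We determine the exact order in $N$ of the condition number, uniformly in the number of time steps. It is bounded if and only if $|\theta-1/2|<1/(2\beta)$. For a fixed small relative tolerance, the worst-case number of GMRES iterations is bounded in the same window and is of exact order $\log N$ outside it. Every single-sided preconditioner that is block diagonalized by the sine transform gives a condition number of order at least $N^{(\beta-1)/2}$. Finally, in one space dimension and from a zero initial guess, every splitting needs at least order $\log N$ Krylov steps to make the unpreconditioned relative residual small, even for a constant right-hand side.
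\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Fractional versions of the Bloch-Torrey equation describe anomalous diffusion in magnetic resonance imaging \cite{magin}. Their discretizations are dense in space and in time, so the cost of a simulation depends heavily on the linear solver. In this paper, we study preconditioners for the model problem
\begin{equation}\label{eq1.1}
\begin{cases}
{}_0^C\mathcal{D}_t^{\alpha}u=\kappa\sum_{i=1}^d\dfrac{\partial^\beta u}{\partial|x_i|^\beta}+f & \text{in } \Omega\times(0,T],\quad \Omega=(x_L,x_R)^d,\\
u=0 \ \text{ outside } \Omega,\qquad u(\cdot,0)=u_0. &
\end{cases}
\end{equation}
Here $\kappa>0$ is a constant, the Caputo derivative has order $\alpha\in(0,1)$, and the Riesz derivatives have order $\beta\in(1,2)$.

Zhao, Gu and Li \cite{zhao} discretized Eq.~\eqref{eq1.1} by the L2 formula \cite{alikhanov} with $M$ time steps and by fractional centered differences \cite{celik} with $N$ cells per direction. This gives an all-at-once matrix $\cM=G\otimes I_t+I_x\otimes A$. Replacing the Toeplitz matrix $G$ by its $\tau$-approximation $S$ \cite{bini} gives a matrix $\cP=S\otimes I_t+I_x\otimes A$ that is cheap to invert. Following Lin, Ng and Zhi \cite{linngzhi}, they applied $S^{1/2}\otimes I_t$ as a right preconditioner and the rest of $\cP$ as a left preconditioner. For $d=1$ and $\alpha\in(0,0.3624)$, they bounded the resulting condition number by $2\sqrt3$.

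The square root is what makes the spectral equivalence of $G$ and $S$ \cite{huang} applicable; see also \cite{noutsos}. It is therefore natural to ask whether it is more than a device of the proof:
\begin{center}
\emph{for which $\theta\in[0,1]$ can $S^{1/2}$ be replaced by $S^{\theta}$?}
\end{center}
The eigenvalues cannot decide this, because they do not depend on $\theta$.

The closest work is that of Lin, Dong and Hon \cite{lindonghon}, who considered the endpoint $\theta=0$ for the L1 scheme. They bounded the single-sided GMRES residual by a constant times the two-sided one, and concluded that the splitting can be dropped. Two-sided systems also serve as a tool for analyzing single-sided $\tau$-preconditioners in \cite{she,huangfung}. The bound of \cite{lindonghon} compares absolute residuals of two systems whose initial residuals differ. Turning it into a bound for the relative residual can cost a factor of order $N^{\beta/2}$. To our knowledge, it has not been determined whether this loss is real, nor how the single-sided condition number behaves, and other values of $\theta$ have not been considered. For general matrices, left and right preconditioning can give very different GMRES curves \cite{matalon}, but the survey \cite{spillane} finds few examples where the placement matters.

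We answer the question for all $\alpha\in(0,1)$, $\beta\in(1,2)$ and $d\ge1$, with constants independent of $M$.
\begin{itemize}
\item[(i)] The condition number is bounded if and only if
\begin{equation}\label{eq1.2}
\Big|\theta-\frac12\Big|<\frac1{2\beta}.
\end{equation}
Theorem \ref{th3.1} gives its exact order for every $\theta\in[0,1]$. For $\cP^{-1}\cM$ and $\cM\cP^{-1}$, the order is $N^{(\beta-1)/2}$ if $\beta<3/2$, $N^{1/4}\log N$ if $\beta=3/2$, and $N^{(3\beta-4)/2}$ if $\beta>3/2$.
\item[(ii)] No single-sided preconditioner that is block diagonalized by the sine transform achieves an order below $N^{(\beta-1)/2}$ (Theorem \ref{th3.2}).
\item[(iii)] For a fixed small relative tolerance, the worst-case number of GMRES iterations is bounded under \eqref{eq1.2}, and is of exact order $\log N$ otherwise (Corollary \ref{cor4.1}). For a suitable initial residual, single-sided GMRES keeps the relative residual above $1-\mathcal{O}(N^{-c})$ during $c\log N$ steps, where $c>0$.
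\item[(iv)] Let $d=1$ and let the initial guess be zero. For every right-hand side with positive entries of comparable size, and for every $\theta$, at least order $\log N$ Krylov steps are needed to make the unpreconditioned relative residual small (Theorem \ref{th4.3}).
\end{itemize}

The distinction between spectral equivalence and norm equivalence goes back to Faber, Manteuffel and Parter \cite{faber,manteuffel}, who related it to the boundary conditions of second-order elliptic operators. In our setting both operators carry homogeneous Dirichlet conditions. However, solutions of the Riesz problem behave like $\operatorname{dist}(x,\partial\Omega)^{\beta/2}$ \cite{rosoton,grubb}, whereas sine modes vanish linearly. The first profile lies in $H^{\beta\theta}$ exactly when $\beta\theta<(\beta+1)/2$, which is the upper end of the window \eqref{eq1.2}. This observation is only a guide, and our proofs work directly with the matrices.

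The paper has the following structure. Section \ref{sec2} introduces the system and the split preconditioners. Section \ref{sec3} determines the condition numbers. Section \ref{sec4} treats the number of iterations. Section \ref{sec5} contains concluding remarks.

\section{The L2-type all-at-once system and the split preconditioners}
\label{sec2}

In this section, we recall the matrices of \cite{zhao} and prove the two properties of the temporal matrix on which the analysis rests.

Throughout, $N\ge3$, $M\ge2$, $n=N-1$ and $s=\beta/2\in(1/2,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\kappa_2(B)=\|B\|\|B^{-1}\|$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite. The positive constants $c$ and $C$ may change from line to line. They may depend on $\alpha,\beta,\kappa,T,\Omega$ and $\theta$, but never on $N$ or $M$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

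\subsection{The all-at-once system}
\label{sec2.1}

Let $h=(x_R-x_L)/N$ and $\tau_t=T/M$. The weights of the L2 formula can be written as
\begin{equation}\label{eq2.1}
a_k=(1-\alpha)\int_0^1(k+t)^{-\alpha}dt,\qquad b_k=(1-\alpha)\int_0^1\Big(\frac12-t\Big)(k+t)^{-\alpha}dt,\qquad k\ge0 .
\end{equation}
Both are positive. Define $\ell_k$ by
\begin{equation}\label{eq2.2}
\ell(\zeta)=\sum_{k\ge0}\ell_k\zeta^k=(1-\zeta)\sum_{k\ge0}a_k\zeta^k+(1-\zeta)^2\sum_{k\ge0}b_k\zeta^k .
\end{equation}
Then $|\ell_k|+b_k\lesssim(k+1)^{-1-\alpha}$. Consequently,
\begin{equation}\label{eq2.3}
\sum_{k\ge0}\ell_k=0,\qquad \sum_{k\ge1}(|\ell_k|+b_k)\min\{1,kt\}\lesssim t^\alpha\quad(0<t\le1).
\end{equation}
The temporal matrix $A_t$ of \cite{zhao} equals $\kappa A$, where $A=\varsigma\hat A$ is lower triangular and
\begin{equation*}
\varsigma=\frac{h^\beta\tau_t^{-\alpha}}{\kappa\,\Gamma(2-\alpha)}\asymp M^\alpha N^{-\beta},\qquad
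\hat A_{ml}=\begin{cases}\ell_{m-1}+b_m,& 1=l\le m\le M-1,\\ \ell_{m-l},&2\le l\le m\le M-1.\end{cases}
\end{equation*}

The spatial matrix is $G_\beta=(g_{i-l})_{i,l=1}^n$, where
\begin{equation*}
g_k=\frac{(-1)^k\,\Gamma(1+2s)}{\Gamma(s-k+1)\Gamma(s+k+1)}
\end{equation*}
are the Fourier coefficients of $(2-2\cos\xi)^s$. They satisfy $\sum_{k\in\mathbb Z}g_k=0$ and $-g_k\asymp|k|^{-1-\beta}$ for $k\ne0$. Let $L=\operatorname{tridiag}(-1,2,-1)$ have order $n$, and put
\begin{equation*}
\xi_k=\frac{k\pi}{N},\qquad \bm q_k=\sqrt{2/N}\,(\sin i\xi_k)_{i=1}^n,\qquad \mu_k=2-2\cos\xi_k\asymp\xi_k^2,\qquad 1\le k\le n .
\end{equation*}
Then $L\bm q_k=\mu_k\bm q_k$. The $\tau$-matrix $G_\tau$ of \cite{zhao} has the same orthonormal eigenvectors, with eigenvalues $\lambda_k=g_0+2\sum_{m=1}^{N-2}g_m\cos m\xi_k$ \cite{bini}.

Let $G$, $S$ and $W$ be the $d$-fold Kronecker sums of $G_\beta$, $G_\tau$ and $L^s$, respectively. For instance, $G=G_\beta\otimes I+I\otimes G_\beta$ if $d=2$. Let $I_x$ and $I_t$ be the identity matrices in space and time. We identify a spatial matrix $X$ with $X\otimes I_t$, and $A$ with $I_x\otimes A$, so that $X$ and $A$ commute. After division by $\kappa$, the all-at-once system reads
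\begin{equation}\label{eq2.4}
\cM\bm u=\bm f,\qquad \cM=G+A,
\end{equation}
where $\bm f$ collects the source term and the starting values.

Part (i) of the next lemma is proved in \cite{zhao} for $\alpha<0.3624$. Related positivity results for L2 formulas are given in \cite{alikhanov,quanwu}. We include a short proof for the present matrix.

\begin{lemma}\label{lemma2.1}
For any $\alpha\in(0,1)$,
\begin{itemize}
\item[(i)] $\hat A+\hat A^T\succeq0$, and hence $A+A^T\succeq0$;
\item[(ii)] there is a unit vector $\bm w\in\mathbb R^{M-1}$ with $\|A\bm w\|+\|A^T\bm w\|\lesssim N^{-\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Insert $t^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty e^{-\xi t}\xi^{\alpha-1}d\xi$ into Eq.~\eqref{eq2.1}. Since $\hat A$ is linear in the weights, it suffices to treat $a_k=q^k$ and $b_k=\omega q^k$, where $0<q<1$ and $\omega=\int_0^1(\frac12-t)q^tdt\big/\int_0^1q^tdt$. We have $0\le\omega\le(1-q)/2$, because
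\begin{equation*}
\int_0^1\Big(\frac12-t\Big)q^tdt=\int_0^{1/2}\Big(\frac12-t\Big)(q^t-q^{1-t})dt\le\frac{1-q}2\int_0^{1/2}q^tdt .
\end{equation*}
Extend $\bm y\in\mathbb R^{M-1}$ by zero to $\mathbb Z$. Put $v_m=\sum_{l\le m}q^{m-l}y_l$ and $\bm p=\nabla\bm v$, where $\nabla$ is the backward difference. Then $\bm v\in\ell^2(\mathbb Z)$, $\bm y=(1-q)\bm v+q\bm p$, $y_1=p_1$, and
\begin{equation*}
\bm y^T\hat A\bm y=\langle\bm y,\bm p+\omega\nabla\bm p\rangle+\omega y_1\sum_{m\ge1}q^my_m .
\end{equation*}
Summation by parts gives $\langle\bm v,\bm p\rangle=\frac12\|\bm p\|^2$, $\langle\bm p,\nabla\bm p\rangle\ge0$ and $\langle\bm v,\nabla\bm p\rangle=-\sum_m p_mp_{m+1}\ge-\|\bm p\|^2$. As $\omega\le1/2$, the first term is at least $q\|\bm p\|^2$. Moreover, $\sum q^my_m=(1+q)\sum q^mp_m$. Hence the modulus of the second term is at most
\begin{equation*}
\frac{1-q}2\,(1+q)\,\frac{q}{\sqrt{1-q^2}}\,\|\bm p\|^2\le\frac q2\|\bm p\|^2 .
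\end{equation*}

(ii) Let $w_m=\sin(\pi m/M)$ for $0<m<M$, and $w_m=0$ otherwise. Then $|w_m-w_l|\le\min\{1,\pi|m-l|/M\}$. Since $\sum\ell_k=0$,
\begin{equation*}
(\hat A\bm w)_m=\sum_{k\ge1}\ell_k(w_{m-k}-w_m)+b_mw_1,\qquad
|(\hat A^T\bm w)_m|\le\sum_{k\ge1}|\ell_k|\,|w_{m+k}-w_m|+\sum_{k\ge1}b_kw_k .
\end{equation*}
By Eq.~\eqref{eq2.3}, both are $\mathcal{O}(M^{-\alpha})$. Since $\|\bm w\|^2=M/2$, normalizing $\bm w$ completes the proof.
\end{proof}

\begin{lemma}[{\cite[Theorem 3.3]{zhao}, \cite[Lemma 4]{lindonghon}, following \cite{huang}}]\label{lemma2.2}
It holds that $0\prec\frac12G_\tau\preceq G_\beta\preceq\frac32G_\tau$. Hence $\frac12S\preceq G\preceq\frac32S$.
\end{lemma}

We also have $\mu_k^s=2\sum_{m\ge1}|g_m|(1-\cos m\xi_k)$ and
\begin{equation*}
\lambda_k=2\sum_{m=1}^{N-2}|g_m|(1-\cos m\xi_k)+2\sum_{m\ge N-1}|g_m| .
\end{equation*}
Thus $\lambda_k\ge\mu_k^s/2$ and $|\lambda_k-\mu_k^s|\lesssim N^{-\beta}$. The commuting matrices $S$ and $W$ therefore satisfy
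\begin{equation}\label{eq2.5}
\tfrac12W\preceq S\preceq CW,\qquad \|S-W\|\lesssim N^{-\beta},\qquad \|S\|\asymp1,\qquad \|S^{-1}\|\asymp N^\beta .
\end{equation}

\subsection{The split preconditioners}
\label{sec2.2}

Let $\cP=S+A$. For $\theta\in[0,1]$, we factor $\cP=P_lP_r=P_rP_l$ with
\begin{equation*}
P_l=S^{-\theta}\otimes A+S^{1-\theta}\otimes I_t,\qquad P_r=S^\theta\otimes I_t ,
\end{equation*}
and define
\begin{equation}\label{eq2.6}
\cK_\theta=P_l^{-1}\cM P_r^{-1}=S^\theta\cP^{-1}\cM S^{-\theta},\qquad
\cK'_\theta=P_r^{-1}\cM P_l^{-1}=S^{-\theta}\cM\cP^{-1}S^\theta .
\end{equation}
The matrix $\cK_{1/2}$ is the one studied in \cite{zhao}. Left and right preconditioning give $\cK_0=\cP^{-1}\cM$ and $\cK'_0=\cM\cP^{-1}$.

The transpose of $\cK'_\theta$ is the matrix $\cK_\theta$ built with $A^T$ in place of $A$. Until Section \ref{sec4.3}, we use no property of $A$ except Lemma \ref{lemma2.1}, which is invariant under transposition. So it suffices to prove the norm estimates for $\cK_\theta$.

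For a symmetric positive definite spatial matrix $X$, Lemma \ref{lemma2.1}(i) gives
\begin{equation}\label{eq2.7}
\|(X+A)\bm v\|^2=\|X\bm v\|^2+\|A\bm v\|^2+\bm v^T\big(X\otimes(A+A^T)\big)\bm v\ge\|X\bm v\|^2 .
\end{equation}
Hence $\cP$ and $\cM$ are nonsingular, and both $\cR:=S\cP^{-1}$ and $G\cM^{-1}$ have norm at most $1$. With the spatial matrix $K_\theta=S^{\theta-1}GS^{-\theta}$, we have
\begin{equation}\label{eq2.8}
I-\cK_\theta=\cR(I-K_\theta),\qquad \|I-\cK_{1/2}\|\le\tfrac12 ,
\end{equation}
where the inequality uses Lemma \ref{lemma2.2}. In particular, $\kappa_2(\cK_{1/2})\le3$ for all $\alpha\in(0,1)$. The same constant appears for the L1 scheme in \cite{lindonghon}.

\section{The condition number of the preconditioned matrix}
\label{sec3}

The results of this section are expressed through
\begin{equation*}
\delta=\beta\Big|\theta-\frac12\Big|\in[0,s],\qquad \rho=\frac{3-\beta}2\in\Big(\frac12,1\Big),\qquad
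\Phi_N(t)=\begin{cases}1,&t<0,\\ \log N,&t=0,\\ N^t,&t>0.\end{cases}
\end{equation*}
Condition \eqref{eq1.2} reads $\delta<1/2$. We also fix a number $\delta_*$ with $1/2<\delta_*<\min\{s,\rho\}$.

\subsection{The spatial matrix and its inverse in the sine basis}
\label{sec3.1}

Firstly, we compare $G_\beta$ with $L^s$. Define the symmetric matrix $E$ by
\begin{equation*}
E_{jk}=(\mu_j\mu_k)^{-s/2}\,\bm q_j^T(L^s-G_\beta)\bm q_k,\qquad 1\le j,k\le n .
\end{equation*}
We say that a symmetric matrix $Z$ with nonnegative entries \emph{has decay $\nu$} if
\begin{equation*}
Z_{jk}\lesssim(jk)^{-1/2}(j/k)^\nu\qquad\text{for } 1\le j\le k\le n,
\end{equation*}
and if the reverse estimate holds for all odd $j,k$ with $C_0j\le k\le N/C_0$, where $C_0\ge2$ is a constant.

The inequality $G_\beta\preceq L^s$ is known; see, e.g., \cite{wszola}. We need entrywise information.

\begin{lemma}\label{lemma3.1}
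The matrix $E$ has nonnegative entries and decay $\rho$, and $0\preceq E\preceq\frac34I$.
\end{lemma}

\begin{proof}
For $t>0$, let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=t+2$. The Toeplitz matrix $U_t$ of order $n$ with symbol $(t+2-2\cos\xi)^{-1}$ has entries $\zeta^{|i-l|}/\sqrt{t(t+4)}$. Apply the formula
\begin{equation*}
x^s=\frac{\sin\pi s}{\pi}\int_0^\infty\Big(1-\frac t{t+x}\Big)t^{s-1}dt
\end{equation*}
to $L$ and to the symbol $2-2\cos\xi$. This gives
\begin{equation*}
L^s-G_\beta=\frac{\sin\pi s}{\pi}\int_0^\infty t^s\big[U_t-(tI+L)^{-1}\big]dt .
\end{equation*}
The entries of $U_t$ are values of the Green function of the three-point operator on $\mathbb Z$. Restricting that operator to $\{1,\dots,n\}$ removes only the nodes $0$ and $N$. Hence, with $\bm e_i$ the coordinate vectors,
\begin{equation*}
(tI+L)\big[U_t-(tI+L)^{-1}\big](tI+L)=\frac{\bm e_1\bm e_1^T+\bm e_n\bm e_n^T+\zeta^N(\bm e_1\bm e_n^T+\bm e_n\bm e_1^T)}{\sqrt{t(t+4)}}\succeq0 .
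\end{equation*}
Thus $E\succeq0$. Also $E\preceq\frac34I$, since $G_\beta\succeq\frac12G_\tau\succeq\frac14L^s$.

The last entry of $\bm q_k$ is $(-1)^{k+1}$ times the first. So $E_{jk}=0$ if $j+k$ is odd, and otherwise
\begin{equation*}
E_{jk}=\frac{4\sin\pi s}{\pi N}\,\frac{\sin\xi_j\sin\xi_k}{(\mu_j\mu_k)^{s/2}}\int_0^\infty\frac{t^s\,(1-(-1)^k\zeta^N)}{\sqrt{t(t+4)}\,(t+\mu_j)(t+\mu_k)}\,dt\ \ge0 .
\end{equation*}
Let $j\le k$. Since $1/2<s<1$, the integral is at most $\int_0^\infty t^{s-3/2}(t+\mu_k)^{-1}dt=C\mu_k^{s-3/2}$. For odd $k$, the interval $[\mu_k,2\mu_k]$ alone contributes at least $c\mu_k^{s-3/2}$. Therefore
\begin{equation*}
E_{jk}\lesssim N^{-1}\xi_j^{1-s}\xi_k^{s-2}\asymp(jk)^{-1/2}(j/k)^\rho ,
\end{equation*}
and the reverse estimate holds for odd $j\le k\le N/2$.
\end{proof}

For the inverse, we use the displacement structure of Toeplitz matrices \cite{kailath} and the first column of $G_\beta^{-1}$. This column is classical and follows from the Duduchava-Roch formula \cite{bottcher}; we verify it directly. Let $J$ be the reversal matrix and $(a)_i$ the rising factorial.

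\begin{lemma}\label{lemma3.2}
Let $\bm x=G_\beta^{-1}\bm e_1$. There is a vector $\bm z\in\mathbb R^n$ with the following properties.
\begin{itemize}
\item[(i)] The sequences $x_i$ and $z_i$ are positive and decreasing, $x_i\asymp i^{s-1}(1-i/N)^s$ and $z_i\asymp x_i/i$.
\item[(ii)] $G_\beta^{-1}L-LG_\beta^{-1}=Y+JYJ$, where $Y=\bm x\bm z^T-\bm z\bm x^T$.
\item[(iii)] The sums $\hat x_k=\sum_ix_i\sin i\xi_k$ and $\hat z_k=\sum_iz_i\sin i\xi_k$ satisfy $|\hat x_k|\lesssim\xi_k^{-s}$ and $|\hat z_k|\lesssim\xi_k^{1-s}$. There is a constant $\xi_*>0$ such that $\hat x_k\asymp\xi_k^{-s}$ and $\hat z_k\asymp\xi_k^{1-s}$ whenever $\xi_k\le\xi_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sequence $\varphi_i=(s)_i/i!\asymp(i+1)^{s-1}$ decreases, and $\chi_i=(s+1)_i/i!\asymp(i+1)^s$ increases. We use the Pfaff-Saalsch\"utz identity \cite{andrews}
\begin{equation*}
\sum_{i=0}^m\frac{(-m)_i(a)_i(b)_i}{i!\,(c)_i(1+a+b-c-m)_i}=\frac{(c-a)_m(c-b)_m}{(c)_m(c-a-b)_m}
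\end{equation*}
with $a=s$, $b=-l-s$ and $c=1-l+s$. Since $g_{l-i}/g_l=(-l-s)_i/(1-l+s)_i$ and $\chi_{m-i}/\chi_m=(-m)_i/(-m-s)_i$, it yields
\begin{equation}\label{eq3.1}
\sum_{i=0}^mg_{l-i}\varphi_i\chi_{m-i}=g_l\chi_m\frac{(1-l)_m(1+2s)_m}{(1-l+s)_m(1+s)_m}=\begin{cases}\gamma_m,&l=0,\\0,&1\le l\le m,\end{cases}
\end{equation}
where $\gamma_m=g_0(1+2s)_m/(1+s)_m\asymp(m+1)^s$. Taking $m=n-1$ gives $x_i=\varphi_{i-1}\chi_{n-i}/\gamma_{n-1}$. Then (i) holds with
\begin{equation*}
z_i=(\varphi_{i-1}-\varphi_i)\frac{\chi_{n-i}}{\chi_n}=\frac{(1-s)\gamma_{n-1}}{\chi_n}\,\frac{x_i}i .
\end{equation*}

(ii) Let $\bm g=(g_1,\dots,g_n)^T$. Eq.~\eqref{eq3.1} with $m=n$ shows that $(G_\beta^{-1}\bm g)_i=-\varphi_i\chi_{n-i}/\chi_n$. That is, $G_\beta^{-1}\bm g=\bm z-(\gamma_{n-1}/\chi_n)\bm x$. The matrix $LG_\beta-\bm e_1\bm g^T-J\bm e_1\bm g^TJ$ has entries $2g_{i-l}-g_{i-l-1}-g_{i-l+1}$, so it is symmetric. Hence
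\begin{equation*}
LG_\beta-G_\beta L=(\bm e_1\bm g^T-\bm g\bm e_1^T)+J(\bm e_1\bm g^T-\bm g\bm e_1^T)J .
\end{equation*}
Multiplying on both sides by $G_\beta^{-1}$, which commutes with $J$, gives (ii).

(iii) Let $(\bm v,\nu)$ be $(\bm x,1-s)$ or $(\bm z,2-s)$, and set $v_i=0$ for $i>n$. Then $v_i\lesssim i^{-\nu}$ with $0<\nu<2$. Put $\xi=\xi_k$ and $m=\lceil1/\xi\rceil$. By Abel's inequality,
\begin{equation*}
\Big|\sum_iv_i\sin i\xi\Big|\le\xi\sum_{i\le m}iv_i+\frac{v_{m+1}}{\sin(\xi/2)}\lesssim\xi^{\nu-1}.
\end{equation*}
For the lower bound, let $\xi\le1/2$. Then $N\ge7$ and $m\le N/\pi+1\le N/2$, so $v_m\asymp\xi^\nu$. Summation by parts gives
\begin{equation*}
2\sin\frac\xi2\sum_iv_i\sin i\xi=\sum_{i\ge1}(v_i-v_{i+1})\big(1-\cos((i+\tfrac12)\xi)\big)-v_1\Big(1-\cos\frac\xi2\Big).
\end{equation*}
All terms of the sum on the right are nonnegative, and $(i+\frac12)\xi\in[1,3]$ for $m\le i<2m$. Moreover,
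\begin{equation*}
\frac{v_{2m}}{v_m}\le\frac{\varphi_{2m-1}}{\varphi_{m-1}}=\prod_{i=m}^{2m-1}\Big(1-\frac{1-s}i\Big)\le e^{-(1-s)/2}.
\end{equation*}
So the right-hand side is at least $c\xi^\nu-C\xi^2$. This proves the lower bound for small $\xi$.
\end{proof}

\begin{lemma}\label{lemma3.3}
The matrix $F=(I-E)^{-1}-I$ has nonnegative entries and decay $1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma3.1}, $F=\sum_{m\ge1}E^m$ has nonnegative entries, and $\|E\bm e_j\|^2\lesssim1/j$. From $F=E+E(I-E)^{-1}E$ we get
\begin{equation*}
F_{jk}\le E_{jk}+4\|E\bm e_j\|\|E\bm e_k\|\lesssim(jk)^{-1/2}.
\end{equation*}
This is the required bound for $j\le k<2j$.

Now let $k\ge2j$. Then $\mu_j\le\mu_k/2$ and $F_{jk}=(\mu_j\mu_k)^{s/2}\bm q_j^TG_\beta^{-1}\bm q_k$. Since $J\bm q_k=(-1)^{k+1}\bm q_k$, Lemma \ref{lemma3.2}(ii) shows that $F_{jk}=0$ if $j+k$ is odd, and that otherwise
\begin{equation*}
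F_{jk}=\frac4N\,\frac{(\mu_j\mu_k)^{s/2}}{\mu_k-\mu_j}\,(\hat x_j\hat z_k-\hat z_j\hat x_k).
\end{equation*}
By Lemma \ref{lemma3.2}(iii), $F_{jk}\lesssim(\xi_k+\xi_j)/(N\xi_k^2)\lesssim1/k$. If $j+k$ is even and $\xi_k\le\xi_*$, then also $F_{jk}\ge(c\xi_k-C\xi_j)/(N(\mu_k-\mu_j))$. For large $C_0$, this gives $F_{jk}\gtrsim1/k$ when $C_0j\le k\le N/C_0$.
\end{proof}

\begin{lemma}\label{lemma3.4}
Let $Z$ have decay $\nu\in(0,1]$, and let $Z^{(\delta)}=(j^\delta Z_{jk}k^{-\delta})_{j,k}$ with $\delta\ge0$. Then $1+\|Z^{(\delta)}\|\asymp\Phi_N(\delta-\nu)$. If $\delta<\nu$, then $\|Z^{(\delta)}\|\le C/(\nu-\delta)$ with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
Put $t=|\delta-\nu|$. If $\delta<\nu$, the entries of $Z^{(\delta)}$ are at most $C(jk)^{-1/2}\min\{j/k,k/j\}^t$. Since $\sum_kk^{-1}\min\{j/k,k/j\}^t\le2/t$, Schur's test with the weights $k^{-1/2}$ gives $\|Z^{(\delta)}\|\le2C/t$.

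If $\delta\ge\nu$, the entries are at most $Cj^{t-1/2}k^{-t-1/2}$. This rank-one matrix has norm $\asymp\Phi_N(t)$. The reverse entrywise estimate holds on the odd rows $j\in[C_0\sqrt N,N/C_0]$ and the odd columns $k\le\sqrt N$. For large $N$, this submatrix also has norm $\asymp\Phi_N(t)$.
\end{proof}

By Lemma \ref{lemma2.2} and the operator monotonicity of $x^{2t}$ (the L\"owner-Heinz inequality \cite{bhatia}),
\begin{equation}\label{eq3.2}
\|G^tS^{-t}\|\le\sqrt2,\qquad\|S^tG^{-t}\|\le\sqrt2\qquad\text{for } 0\le t\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lemma3.5}
Let $d\ge1$, $\theta\in[0,1]$ and $\vartheta=\max\{\theta,1-\theta\}$. Then
\begin{equation*}
\|K_\theta\|\asymp\|G^\vartheta S^{-\vartheta}\|\asymp\Phi_N(\delta-\rho),\qquad
\|K_\theta^{-1}\|\asymp\|S^\vartheta G^{-\vartheta}\|\asymp\Phi_N(\delta-\tfrac12).
\end{equation*}
If $\delta<1/2$, then $\|K_\theta\|\le C$ and $\|S^\vartheta G^{-\vartheta}\|\le C/(\frac12-\delta)$ with $C$ independent of $\theta$.
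\end{lemma}

\begin{proof}
Since $K_{1-\theta}=K_\theta^T$, we may assume $\theta=\vartheta$. We have $K_\theta=(S^{\theta-1}G^{1-\theta})(G^\theta S^{-\theta})$. By Eq.~\eqref{eq3.2}, the first factor and its inverse have norm at most $\sqrt2$. This proves the first equivalence in each chain.

Let $d=1$. By Eq.~\eqref{eq2.5}, in the sine basis $K_\theta$ equals $I-E^{(\delta)}$, multiplied on both sides by diagonal matrices with entries $\asymp1$. The matrix $I-E^{(\delta)}$ and its inverse $I+F^{(\delta)}$ have spectral radius at least $1/4$. Hence $\|K_\theta\|\asymp1+\|E^{(\delta)}\|$ and $\|K_\theta^{-1}\|\asymp1+\|F^{(\delta)}\|$. Lemmas \ref{lemma3.1}, \ref{lemma3.3} and \ref{lemma3.4} give the claim.

For general $d$, write $G=\sum_iG_i$ and $S=\sum_iS_i$, where $G_i$ and $S_i$ act in the $i$th direction. The $G_i$ commute with each other, and so do the $S_i$. Therefore
\begin{equation*}
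\|G^\theta\bm v\|^2\asymp\sum_i\|G_i^\theta\bm v\|^2\le\|G_\beta^\theta G_\tau^{-\theta}\|^2\sum_i\|S_i^\theta\bm v\|^2\asymp\|G_\beta^\theta G_\tau^{-\theta}\|^2\,\|S^\theta\bm v\|^2 .
\end{equation*}
Conversely, take $\bm v=\bm v_1\otimes\bm y\otimes\dots\otimes\bm y$, where $\bm y$ is a unit eigenvector for the smallest eigenvalue of $G_\tau$. Then $\|S^\theta\bm v\|\le d\,\|G_\tau^\theta\bm v_1\|$ and $\|G^\theta\bm v\|\ge\|G_\beta^\theta\bm v_1\|$. Thus $\|G^\theta S^{-\theta}\|\asymp\|G_\beta^\theta G_\tau^{-\theta}\|$. Exchanging $G$ and $S$ gives $\|S^\theta G^{-\theta}\|\asymp\|G_\tau^\theta G_\beta^{-\theta}\|$.

All the reductions to $E^{(\delta)}$ and $F^{(\delta)}$ have constants independent of $\theta$. So the last assertion follows from that of Lemma \ref{lemma3.4}.
\end{proof}

\subsection{The sharp order of the condition number}
\label{sec3.2}

We now show that the coupling in time changes neither of the two orders.

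\begin{theorem}\label{th3.1}
Let $\alpha\in(0,1)$, $\beta\in(1,2)$, $d\ge1$ and $\theta\in[0,1]$, and let $\cK$ be $\cK_\theta$ or $\cK'_\theta$. Then, uniformly in $N$ and $M$,
\begin{equation*}
\|\cK\|\asymp\Phi_N(\delta-\rho),\qquad\|\cK^{-1}\|\asymp\Phi_N(\delta-\tfrac12).
\end{equation*}
In particular, $\kappa_2(\cK)$ is bounded if and only if $|\theta-1/2|<1/(2\beta)$. In that case,
\begin{equation}\label{eq3.3}
\|\cK^{-1}\|\le\frac{C_1}{1/2-\delta}\quad\text{with $C_1$ independent of $\theta$.}
\end{equation}
\end{theorem}

\begin{proof}
Eq.~\eqref{eq2.8} gives $\|\cK_\theta\|\le2+\|K_\theta\|$. Conversely, let $\bm w$ be as in Lemma \ref{lemma2.1}(ii). The matrix
\begin{equation*}
(I_x\otimes\bm w^T)\cR^{-1}=I_x\otimes\bm w^T+S^{-1}\otimes(A^T\bm w)^T
\end{equation*}
has bounded norm, and $I_x-K_\theta=(I_x\otimes\bm w^T)\cR^{-1}(I-\cK_\theta)(I_x\otimes\bm w)$. Hence $\|K_\theta\|\lesssim1+\|\cK_\theta\|$. Since $\cK_\theta$ is similar to $\cK_{1/2}$, its spectral radius is at least $1/2$. By Lemma \ref{lemma3.5}, $\|\cK_\theta\|\asymp\Phi_N(\delta-\rho)$.

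For the inverse, we introduce $\cN_\theta=S^\theta\cM^{-1}S^{1-\theta}=\cK_\theta^{-1}\cR$ and claim that
\begin{equation}\label{eq3.4}
\|\cN_\theta\|\asymp\Phi_N(\delta-\tfrac12).
\end{equation}
The factorization $\cN_\theta=(S^\theta G^{-\theta})(G\cM^{-1})(S^{1-\theta}G^{\theta-1})^T$ and Eq.~\eqref{eq3.2} give $\|\cN_\theta\|\le\sqrt2\,\|S^\vartheta G^{-\vartheta}\|$. This is the upper bound. For the lower bound we may assume $\theta\ge1/2$, because $\cN_\theta^T$ is the matrix $\cN_{1-\theta}$ built with $A^T$. We have $\cN_\theta^{-1}=K_\theta+S^{-1}A$. So, for any spatial vector $\bm v$,
\begin{equation*}
\cN_\theta^{-1}\big((K_\theta^{-1}\bm v)\otimes\bm w\big)=\bm v\otimes\bm w+\big(S^{\theta-3/2}K_{1/2}^{-1}S^{1/2-\theta}\bm v\big)\otimes A\bm w .
\end{equation*}
Both exponents of $S$ are nonpositive, and their sum is $-1$. Thus the right-hand side has norm at most $(1+2\|S^{-1}\|\|A\bm w\|)\|\bm v\|\lesssim\|\bm v\|$. Hence $\|K_\theta^{-1}\|\lesssim\|\cN_\theta\|$, and Eq.~\eqref{eq3.4} is proved.

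Since $\|\cR\|\le1$, we obtain $\|\cK_\theta^{-1}\|\ge\|\cN_\theta\|\gtrsim\Phi_N(\delta-\frac12)$. On the other hand, Eq.~\eqref{eq2.8} gives
\begin{equation*}
\cK_\theta^{-1}=I+\cN_\theta(I-K_\theta).
\end{equation*}
Together with Lemma \ref{lemma3.5}, this proves the upper bound for $\delta<\rho$, and also Eq.~\eqref{eq3.3}. If $\delta\ge\rho$, take $\theta_*$ between $1/2$ and $\theta$ with $\beta|\theta_*-1/2|=\delta_*$. By Eqs.~\eqref{eq2.5} and \eqref{eq2.6},
\begin{equation*}
\|\cK_\theta^{-1}\|\le\kappa_2(S)^{|\theta-\theta_*|}\|\cK_{\theta_*}^{-1}\|\lesssim N^{\delta-\delta_*}N^{\delta_*-1/2}=N^{\delta-1/2}.\qedhere
\end{equation*}
\end{proof}

For $\theta=0$ we have $\delta=\beta/2>1/2$, which gives the three orders stated in Section \ref{sec1}. Table \ref{tab1} evaluates Theorem \ref{th3.1} for four values of $\beta$ used in the experiments of \cite{zhao}.

\begin{table}[ht]
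\caption{Admissible powers and the order of the single-sided condition number, according to Theorem \ref{th3.1}.}
\label{tab1}
\centering
\begin{tabular}{ccc}
\hline
$\beta$ & $\theta$ with bounded $\kappa_2(\cK_\theta)$ & $\kappa_2(\cP^{-1}\cM)$ and $\kappa_2(\cM\cP^{-1})$\\
\hline
1.1 & $(1/22,\,21/22)$ & $N^{0.05}$\\
1.5 & $(1/6,\,5/6)$ & $N^{0.25}\log N$\\
1.7 & $(7/34,\,27/34)$ & $N^{0.55}$\\
1.9 & $(9/38,\,29/38)$ & $N^{0.85}$\\
\hline
\end{tabular}
\end{table}

One might hope to repair the single-sided method by changing the eigenvalues of $G_\tau$ or the temporal blocks of $\cP$. The next theorem excludes this.

\begin{theorem}\label{th3.2}
Let $\alpha\in(0,1)$, $\beta\in(1,2)$ and $d\ge1$. Let $\cQ$ be any nonsingular matrix that commutes with $S\otimes I_t$, for instance one that is block diagonalized by the spatial sine transform. Then, with $c>0$ independent of $\cQ$, $N$ and $M$,
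\begin{equation*}
\min\{\kappa_2(\cQ^{-1}\cM),\ \kappa_2(\cM\cQ^{-1})\}\ge cN^{(\beta-1)/2}.
\end{equation*}
For $\beta<3/2$, this order is attained by $\cQ=\cP$.
\end{theorem}

\begin{proof}
By transposition, it suffices to treat $B=\cM\cQ^{-1}$. Let $\Pi$ be the spectral projection of $S$ for $[t,\infty)$, where $t>0$. It commutes with $\cQ$. So $\cM\Pi\cM^{-1}=B\Pi B^{-1}$, and this matrix has norm at most $\kappa_2(B)$. For real $\bm v$ in the range of $\Pi$, we have $\bm v^T\cM\bm v\ge\bm v^TG\bm v\ge\frac t2\|\bm v\|^2$. Hence
\begin{equation*}
\kappa_2(B)\ge\frac t2\|\Pi\cM^{-1}\|\ge\frac t{2\|S\|}\|\Pi S\cM^{-1}\| .
\end{equation*}
Fix $\theta\in(1/2,1)$ with $\delta>1/2$. By Eq.~\eqref{eq3.4}, $\|S\cM^{-1}\|=\|\cN_1\|\ge cN^{s-1/2}$, whereas
\begin{equation*}
\|(I-\Pi)S\cM^{-1}\|=\|(I-\Pi)S^{1-\theta}\cN_\theta S^{\theta-1}\|\le Ct^{1-\theta}N^{\delta-1/2+\beta(1-\theta)}=Ct^{1-\theta}N^{s-1/2}.
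\end{equation*}
Choosing $t$ to be a small constant gives $\|\Pi S\cM^{-1}\|\gtrsim N^{s-1/2}$. The last assertion is part of Theorem \ref{th3.1}.
\end{proof}

\section{The number of GMRES iterations}
\label{sec4}

A large condition number does not by itself slow GMRES down; see the examples in \cite{spillane}. In this section, we show that the window \eqref{eq1.2} governs the iteration count as well. We work in exact arithmetic. GMRES applied to a system with matrix $\cK$ and initial residual $\bm r_0$ produces residuals with \cite{saad}
\begin{equation*}
\|\bm r_k\|=\min\{\|p(\cK)\bm r_0\|:\ \deg p\le k,\ p(0)=1\}.
\end{equation*}
For $0<\varepsilon<1$, let $\mathrm{Iter}(\cK,\varepsilon)$ be the least $k$ such that $\|\bm r_k\|\le\varepsilon\|\bm r_0\|$ for every real $\bm r_0$.

\subsection{Upper bounds}
\label{sec4.1}

\begin{theorem}\label{th4.1}
Let $\cK$ be as in Theorem \ref{th3.1}. Then $\|(I-\cK)^k\|\le CN^\delta2^{-k}$ for all $k\ge0$. If $|\theta-1/2|<1/(2\beta)$, there is $q<1$, independent of $N$ and $M$, such that $\|(I-\cK)^k\|\le Cq^k$ for all $k\ge0$.
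\end{theorem}

\begin{proof}
The first bound follows from Eqs.~\eqref{eq2.5}, \eqref{eq2.6} and \eqref{eq2.8}. It is the change of norm used in \cite{lindonghon}.

Let $\delta<1/2$. We work in the tensor product sine basis, where $S$ and $W$ are diagonal. Write
\begin{equation*}
I-K_\theta=X+VK_\theta,\qquad X=S^\theta W^{-1}(W-G)S^{-\theta},\qquad V=W^{-1}(S-W).
\end{equation*}
By Lemma \ref{lemma3.1}, $X$ has nonnegative entries and spectral radius at most $3/4$. By Lemma \ref{lemma3.5}, $(I-X)^{-1}=K_\theta^{-1}S^{-1}W$ has bounded norm. Entrywise, $0\le(k+1)X^k\le(I-X)^{-2}$, so $\|X^k\|\le C/(k+1)$. Thus a fixed power of $X$ has norm at most $1/2$, and $\|X^k\|\le Cq_0^k$ with a constant $q_0\in[\frac12,1)$.

Put $\cX=\cR X$, $\cY=\cR VK_\theta$ and $\cT=I-\cK_\theta=\cX+\cY$. For a space-time vector $\bm v$, let $|\bm v|$ be the vector of the norms of its temporal blocks, one for each sine mode. The matrix $\cR$ is block diagonal with blocks of norm at most $1$. Hence $|\cX\bm v|\le X|\bm v|$ entrywise, and $\|\cX^k\|\le\|X^k\|\le Cq_0^k$.

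It remains to include $\cY$. Let $\Lambda=(N^\beta S)^{|\theta-1/2|}$. By Eq.~\eqref{eq2.5}, $\Lambda^{-1}$ and $V\Lambda=\Lambda V$ have bounded norms. If $\theta\ge1/2$, then
\begin{equation*}
\cY\cT^j=\cR V\Lambda K_{1/2}(I-\cK_{1/2})^j\Lambda^{-1},\qquad \cT^k=\cX^k+\sum_{j=0}^{k-1}\cX^{k-1-j}\cY\cT^j .
\end{equation*}
If $\theta<1/2$, then
\begin{equation*}
\cT^j\cY=\Lambda^{-1}(I-\cK_{1/2})^j\cR\Lambda VK_\theta,\qquad \cT^k=\cX^k+\sum_{j=0}^{k-1}\cT^j\cY\cX^{k-1-j}.
\end{equation*}
In each case, the first matrix has norm at most $C2^{-j}$. So $\|\cT^k\|\le C(k+1)q_0^k$, and any $q\in(q_0,1)$ works.
\end{proof}

\subsection{Lower bounds}
\label{sec4.2}

Resolvent estimates are a standard source of upper bounds for GMRES \cite{trefethen}. The following lemma uses one to obtain a lower bound for a single initial residual. Its main step is to bound the coefficients of the residual polynomial by means of Jensen's inequality.

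\begin{lemma}\label{lemma4.1}
Let $B$ be a real nonsingular matrix, and let $\bm v,\bm\psi$ be real unit vectors with $\sigma=|\bm\psi^TB^{-1}\bm v|>0$. Suppose that $0<r\le1$ and
\begin{equation*}
\|(B-\lambda I)^{-1}\|\le R\quad(\lambda\in\mathbb C,\ |\lambda|\le r),\qquad|\bm\psi^TB^j\bm v|\le\gamma r^{-j}\quad(j\ge0).
\end{equation*}
Then every polynomial $p$ with $\deg p\le k$ and $p(0)=1$ satisfies
\begin{equation*}
\|p(B)\bm v\|\ge\frac\sigma{\|B^{-1}\|}\Big(1-2\Big(\frac2r\Big)^{2k}\frac{\gamma R}{\sigma^2}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Put $Q=(2/r)^k$. Since $\sigma\le\|B^{-1}\|\le R$, the claim is trivial unless $\|p(B)\bm v\|\le1$ and $Q^2\gamma\le\sigma/2$. We assume both.

Write $p(\lambda)=\sum p_j\lambda^j$, $\|p\|_1=\sum|p_j|$ and $\phi(\lambda)=\bm\psi^T(B-\lambda I)^{-1}\bm v$. Then
\begin{equation}\label{eq4.1}
p(\lambda)\phi(\lambda)=\bm\psi^T(B-\lambda I)^{-1}p(B)\bm v-\sum_{j=1}^kp_j\sum_{i=0}^{j-1}\lambda^{j-1-i}\,\bm\psi^TB^i\bm v .
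\end{equation}
For $|\lambda|\le r$, the double sum has modulus at most $kr^{-k}\gamma\|p\|_1\le Q\gamma\|p\|_1$.

Let $\mathfrak m$ be the geometric mean of $|p|$ on the circle $|\lambda|=r$. Mahler's inequality \cite{mahler} states that $|p_j|r^j\le\binom kj\mathfrak m$. Hence $\|p\|_1\le Q\mathfrak m$. Since $\phi$ is analytic on the closed disc, Jensen's inequality shows that the geometric mean of $|\phi|$ on the circle is at least $|\phi(0)|=\sigma$. Therefore
\begin{equation*}
\sigma\|p\|_1\le Q\sigma\mathfrak m\le Q\max_{|\lambda|=r}|p\phi|\le QR+Q^2\gamma\|p\|_1 ,
\end{equation*}
and so $\|p\|_1\le2QR/\sigma$. Taking $\lambda=0$ in Eq.~\eqref{eq4.1} now gives $\sigma\le\|B^{-1}\|\|p(B)\bm v\|+2Q^2\gamma R/\sigma$.
\end{proof}

\begin{theorem}\label{th4.2}
Let $\cK$ be as in Theorem \ref{th3.1}.
\begin{itemize}
\item[(i)] Suppose $|\theta-1/2|>1/(2\beta)$. There are constants $c,C>0$ such that, for every real $\bm r_0\ne0$ and $k\le c\log N$,
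\begin{equation*}
\frac{\|\bm r_k\|}{\|\bm r_0\|}\ge\varpi-\frac{CN^{-c}}\varpi,\qquad\text{where }\ \varpi=\frac{\|\cK^{-1}\bm r_0\|}{\|\cK^{-1}\|\,\|\bm r_0\|}.
\end{equation*}
In particular, some $\bm r_0\neq0$ satisfies $\|\bm r_k\|\ge(1-CN^{-c})\|\bm r_0\|$ for all $k\le c\log N$.
\item[(ii)] Suppose $|\theta-1/2|=1/(2\beta)$. There are constants $c,\varepsilon_0,N_0>0$ such that, for all $N\ge N_0$ and all $M$, some real $\bm r_0\ne0$ satisfies $\|\bm r_k\|\ge\varepsilon_0\|\bm r_0\|$ for all $k\le c\log N$.
\end{itemize}
\end{theorem}

\begin{proof}
For $0\le t\le s$, let $B_t$ be the matrix in the same family of Eq.~\eqref{eq2.6} as $\cK$ whose parameter lies on the same side of $1/2$ as $\theta$, at distance $t/\beta$. Then $\cK=B_\delta$ and
\begin{equation}\label{eq4.2}
B_t=\Xi^{t}B_0\,\Xi^{-t},\qquad\Xi=S^{1/\beta}\ \text{or}\ S^{-1/\beta},\qquad\kappa_2(\Xi)\asymp N .
\end{equation}
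Let $\eta\in(0,1/2)$ be a constant. By Theorem \ref{th3.1}, $B_{1/2-\eta}^{-1}$ is bounded. So the resolvent of $B_{1/2-\eta}$ is bounded on a disc $|\lambda|\le r$ of constant radius. By Eq.~\eqref{eq4.2},
\begin{equation}\label{eq4.3}
\|(\cK-\lambda I)^{-1}\|\le R:=CN^{\delta-1/2+\eta}\qquad(|\lambda|\le r).
\end{equation}

(i) Let $\delta_1=\min\{\delta,\delta_*\}$ and $\eta=(\delta_1-\frac12)/2$. Since $\delta_1<\rho$, the matrix $B_{\delta_1}$ is bounded. After decreasing $r$, we may assume $r\le1$ and $r\|B_{\delta_1}\|\le1$. Then Eq.~\eqref{eq4.2} gives $\|\cK^j\|\le\gamma r^{-j}$ with $\gamma=CN^{\delta-\delta_1}$.

Take $\bm v=\bm r_0/\|\bm r_0\|$ and $\bm\psi=\cK^{-1}\bm v/\|\cK^{-1}\bm v\|$. Then $\sigma=\varpi\|\cK^{-1}\|\gtrsim\varpi N^{\delta-1/2}$, so $\gamma R/\sigma^2\lesssim\varpi^{-2}N^{-\eta}$. Choose $c\le\eta/2$ so that $(2/r)^{2k}\le N^{\eta/2}$ for $k\le c\log N$. Lemma \ref{lemma4.1} gives the inequality. A leading right singular vector of $\cK^{-1}$ has $\varpi=1$.

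(ii) Here $\delta=1/2$. Let $m$ be a positive integer, to be fixed below, and put $\Delta=m^{-1}\log\kappa_2(\Xi)$. We take $N$ so large that $\Delta\ge2$. Divide the interval spanned by the spectrum of $\log\Xi$ into $m$ consecutive intervals of length $\Delta$. Let $\Pi_1,\dots,\Pi_m$ be the corresponding spectral projections, in increasing order. From $\cK^{-1}=\Xi^{1/\Delta}B_{1/2-1/\Delta}^{-1}\Xi^{-1/\Delta}$ and Eq.~\eqref{eq3.3}, we get
\begin{equation*}
\|\Pi_a\cK^{-1}\Pi_b\|\le e^{a-b+1}C_1\Delta .
\end{equation*}
The norm of a single block diagonal is the largest norm of its blocks. Hence
\begin{equation*}
\Big\|\sum_{a-b\le1}\Pi_a\cK^{-1}\Pi_b\Big\|\le C_1\Delta\sum_{i\le1}e^{i+1}\le12C_1\Delta .
\end{equation*}
Since $\|\cK^{-1}\|\gtrsim\log N$, we can fix $m$, independently of $N$ and $M$, so that $12C_1\Delta\le\frac12\|\cK^{-1}\|$. At most $m^2/2$ blocks remain. So there are indices $a\ge b+2$ and unit vectors $\bm\psi=\Pi_a\bm\psi$, $\bm v=\Pi_b\bm v$ with
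\begin{equation*}
\sigma=|\bm\psi^T\cK^{-1}\bm v|\ge m^{-2}\|\cK^{-1}\|\gtrsim1 .
\end{equation*}
Put $t=\delta_*-\frac12$ and $\eta=t/(2m)$. The $a$th and $b$th intervals are at distance at least $\Delta$. Thus
\begin{equation*}
|\bm\psi^T\cK^j\bm v|\le\|\Xi^{-t}\bm\psi\|\,\|B_{\delta_*}\|^j\,\|\Xi^t\bm v\|\le e^{-t\Delta}\|B_{\delta_*}\|^j\le CN^{-2\eta}r^{-j}
\end{equation*}
for a sufficiently small constant $r$. With Eq.~\eqref{eq4.3}, we again have $\gamma R/\sigma^2\lesssim N^{-\eta}$. Choosing $c$ as in (i), Lemma \ref{lemma4.1} gives the claim with $\bm r_0=\bm v$ and $\varepsilon_0=1/(2m^2)$.
\end{proof}

Combining Theorem \ref{th4.1}, applied with $p(\lambda)=(1-\lambda)^k$, and Theorem \ref{th4.2}, we obtain the following result.

\begin{corollary}\label{cor4.1}
Let $\cK$ be as in Theorem \ref{th3.1}, and fix $\varepsilon\in(0,1)$. If $|\theta-1/2|=1/(2\beta)$, assume also $\varepsilon<\varepsilon_0$. Then, with constants that may depend on $\varepsilon$ but not on $N$ or $M$,
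\begin{equation*}
\mathrm{Iter}(\cK,\varepsilon)\asymp\begin{cases}1,&|\theta-1/2|<1/(2\beta),\\ \log N,&|\theta-1/2|\ge1/(2\beta).\end{cases}
\end{equation*}
In particular, $\mathrm{Iter}(\cP^{-1}\cM,\varepsilon)\asymp\mathrm{Iter}(\cM\cP^{-1},\varepsilon)\asymp\log N$ for every fixed $\varepsilon\in(0,1)$.
\end{corollary}

\begin{remark}\label{rem1}
Consider the method of \cite{lindonghon} for Eq.~\eqref{eq1.1} with fractional centered differences. It uses the L1 matrix, which corresponds to $b_k=0$, and the proof of Lemma \ref{lemma2.1} covers this case. It also replaces $\cP$ by $\frac{\sqrt3}2S+A=(I-(1-\frac{\sqrt3}2)\cR)\cP$. The extra factor commutes with $S$ and is bounded with a bounded inverse. So Theorems \ref{th3.1} and \ref{th4.2} remain true. The first bound of Theorem \ref{th4.1} holds with $\sqrt3-1$ in place of $1/2$. Hence the worst-case iteration count of that method is also of order $\log N$.

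This does not contradict the residual comparison in \cite{lindonghon}. For $\cK_0$, the same argument gives $\|\bm r_k\|\le2^{-k}\|S^{-1/2}\|\|S^{1/2}\bm r_0\|$. This is a mesh-independent relative bound when $\bm r_0$ is smooth, in the sense that $\|S^{1/2}\bm r_0\|\lesssim N^{-s}\|\bm r_0\|$.
\end{remark}

\subsection{The unpreconditioned residual for positive right-hand sides}
\label{sec4.3}

With a zero initial guess, all the splittings \eqref{eq2.6} seek $\bm u$ in the same Krylov spaces (cf.~\cite{spillane})
\begin{equation*}
\mathcal V_k=\operatorname{span}\{(\cP^{-1}\cM)^j\cP^{-1}\bm f:\ 0\le j<k\}.
\end{equation*}
The $k$th GMRES iterate lies in $\mathcal V_k$, and the $k$th BiCGSTAB iterate lies in $\mathcal V_{2k}$. We now show that, for the residual of the original system \eqref{eq2.4}, the logarithmic delay needs no specially chosen data.

\begin{theorem}\label{th4.3}
Let $d=1$, $\alpha\in(0,1)$, $\beta\in(1,2)$ and $\Theta\ge1$. There are constants $c,\varepsilon_1,N_0>0$, which may depend on $\Theta$, with the following property. Let $N\ge N_0$ and $M\ge2$, and let all entries of $\bm f$ lie in $[f_0,\Theta f_0]$ for some $f_0>0$. Then
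\begin{equation*}
\|\bm f-\cM\bm v\|\ge\varepsilon_1\|\bm f\|\qquad\text{for all }\bm v\in\mathcal V_k,\quad k\le c\log N .
\end{equation*}
\end{theorem}

\begin{proof}
We may take $f_0=1$, so that $\|\bm f\|\asymp(NM)^{1/2}$. Let $\bm u=\cM^{-1}\bm f$, and denote the time levels of $\bm u$ and $\bm f$ by $\bm u^{(m)},\bm f^{(m)}\in\mathbb R^n$. We first show that the solution is large at the first grid point:
\begin{equation}\label{eq4.4}
\Big(\sum_{m=1}^{M-1}|u_1^{(m)}|^2\Big)^{1/2}\gtrsim N^sM^{1/2}\asymp N^{s-1/2}\|\bm f\| .
\end{equation}

Inequalities between vectors are meant entrywise, and $\bm1$ is the vector of ones. For $\lambda\ge0$, the matrix $G_\beta+\lambda I$ has negative off-diagonal entries and row sums at least $\lambda+cN^{-\beta}$. So its inverse has nonnegative entries, and $(G_\beta+\lambda I)^{-1}\bm1\le(\lambda+cN^{-\beta})^{-1}\bm1$. The case $\lambda=0$ implies $(G_\beta+\lambda I)G_\beta^{-1}\bm1\le(1+C\lambda N^\beta)\bm1$. By Lemma \ref{lemma3.2}(i), $\bm e_1^TG_\beta^{-1}\bm1=\sum_ix_i\asymp N^s$. Therefore
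\begin{equation}\label{eq4.5}
\bm e_1^T(G_\beta+\lambda I)^{-1}\bm1\gtrsim\frac{N^s}{1+\lambda N^\beta}.
\end{equation}
The first time level solves $(G_\beta+\varsigma\hat A_{11}I)\bm u^{(1)}=\bm f^{(1)}$, where $\hat A_{11}=a_0+b_0+b_1\ge1$. Hence $0\le\varsigma\bm u^{(1)}\le\Theta\bm1$ and $u_1^{(1)}\gtrsim N^sM^{-\alpha}$. This proves Eq.~\eqref{eq4.4} when $M$ is bounded by any fixed constant.

For large $M$, put $\bm f^{(m)}=0$ for $m\ge M$, and continue the time stepping to all $m\ge1$ with the same $\varsigma$. Lemma \ref{lemma2.1}(i) holds for matrices $\hat A$ of every order. So Eq.~\eqref{eq2.7} gives $\sum_{m\ge1}\|G_\beta\bm u^{(m)}\|^2\le\|\bm f\|^2$. Since $u_1^{(m)}=\bm x^TG_\beta\bm u^{(m)}$ and $\|\bm x\|\lesssim N^{s-1/2}$, we get
\begin{equation}\label{eq4.6}
\sum_{m\ge1}|u_1^{(m)}|^2\lesssim N^{2s}M .
\end{equation}
Let $2\le\omega\le M$, $\zeta=e^{-\omega/M}$ and $\bar{\bm u}=\sum_{m\ge1}\zeta^m\bm u^{(m)}$. Then
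\begin{equation*}
\big(G_\beta+\varsigma\ell(\zeta)I\big)\bar{\bm u}=\sum_{m=1}^{M-1}\zeta^m\bm f^{(m)}-\Big(\sum_{m\ge1}b_m\zeta^m\Big)\varsigma\bm u^{(1)}\ge\big(e^{-1}\lfloor M/\omega\rfloor-C\big)\bm1\ge\frac M{4\omega}\bm1 ,
\end{equation*}
provided that $M/\omega$ exceeds a constant. By Eqs.~\eqref{eq2.2} and \eqref{eq2.3}, $0<\varsigma\ell(\zeta)\lesssim\omega^\alpha N^{-\beta}$. Thus Eq.~\eqref{eq4.5} gives $\bar u_1\ge c\,\omega^{-1-\alpha}MN^s$. On the other hand, Eq.~\eqref{eq4.6} and the Cauchy-Schwarz inequality give
\begin{equation*}
\sum_{m\ge M}\zeta^m|u_1^{(m)}|\le Ce^{-\omega}MN^s .
\end{equation*}
Here $c$ and $C$ do not depend on $\omega$. Fixing a large $\omega$, we conclude that $\sum_{m<M}|u_1^{(m)}|\gtrsim MN^s$ for all large $M$. This proves Eq.~\eqref{eq4.4}.

Next, Lemma \ref{lemma3.2}(ii) gives
\begin{equation*}
G_\beta^{-1}L\bm e_1=z_1\bm x+\big(L\bm x-x_1\bm z+z_nJ\bm x-x_nJ\bm z\big).
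\end{equation*}
The vector in parentheses has bounded norm. Indeed, $\|L\bm x\|\le4x_1$ by monotonicity, $\|\bm z\|\lesssim1$, and $z_n\|\bm x\|\lesssim N^{2s-5/2}$. Moreover, $z_1\asymp1$. Taking the inner product with $G_\beta\bm y$, we obtain, for every $\bm y\in\mathbb R^n$,
\begin{equation*}
|y_1|\lesssim\|L\bm y\|+\|G_\beta\bm y\|\lesssim\|G_\tau\bm y\|+\|G_\beta\bm y\| .
\end{equation*}
Apply this to each $\bm u^{(m)}$ with $m<M$. By Eqs.~\eqref{eq4.4} and \eqref{eq2.7},
\begin{equation*}
N^{s-1/2}\|\bm f\|\lesssim\|S\bm u\|+\|G\bm u\|\le\|\cP\bm u\|+\|\bm f\| .
\end{equation*}

Finally, let $\cK=\cM\cP^{-1}$. Then $\cK^{-1}\bm f=\cP\bm u$, and $\|\cK^{-1}\|\asymp N^{s-1/2}$ by Theorem \ref{th3.1}. So, for large $N$, the vector $\bm r_0=\bm f$ has $\varpi\gtrsim1$ in Theorem \ref{th4.2}(i). For $\bm v\in\mathcal V_k$, we have $\bm f-\cM\bm v=p(\cK)\bm f$ with $\deg p\le k$ and $p(0)=1$. The claim follows from Theorem \ref{th4.2}(i).
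\end{proof}

The order in Theorem \ref{th4.3} is sharp. Indeed, Theorem \ref{th4.1} for $\cM\cP^{-1}$ provides $\bm v\in\mathcal V_k$ with $\|\bm f-\cM\bm v\|\le CN^s2^{-k}\|\bm f\|$.

\begin{remark}\label{rem2}
The $1\times1$ matrix $A=0$ has the two properties of $A$ in Lemma \ref{lemma2.1}. For it, Eq.~\eqref{eq4.4} follows from Eq.~\eqref{eq4.5} with $\lambda=0$. So all our theorems hold for the steady Riesz problem. For example, apply the conjugate gradient method with preconditioner $G_\tau$ and zero initial guess to $G_\beta\bm u=\bm1$. Stop it when the Euclidean relative residual falls below a fixed small tolerance. The number of iterations is then of exact order $\log N$, although the preconditioned eigenvalues lie in $[1/2,3/2]$. The lower bound is Theorem \ref{th4.3}. The upper bound follows from the classical energy norm estimate \cite{saad} and $\kappa_2(G_\beta)\asymp N^\beta$.
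\end{remark}

\section{Concluding remarks}
\label{sec5}

In this article, we determine which powers $\theta\in[0,1]$ of the $\tau$-matrix can be used in the bilateral preconditioner of \cite{zhao}. For Eq.~\eqref{eq1.1} on uniform grids, the condition number and the worst-case GMRES iteration count for small tolerances are mesh-independent exactly when $|\theta-1/2|<1/(2\beta)$. The square root is the center of this window, and single-sided preconditioning lies outside it for every $\beta\in(1,2)$. Since all splittings share the same Krylov spaces, the role of the splitting is to choose the norm in which the residual is measured. Theorem \ref{th4.3} shows that, in one dimension, this choice affects the order of the iteration count even for constant data.

Our results concern orders of growth. The constants are not optimized, they are not uniform as $\beta$ approaches $1$ or $2$, and we report no numerical experiments. The results are therefore compatible with the small iteration numbers observed in \cite{zhao,lindonghon} on practical grids. It remains open to find the leading constant in the $\log N$ law, and the admissible window for variable coefficients or for different orders $\beta_i$ in different directions.

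\end{document}
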